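# $l_p$ PROGRAMMING: LOWER BOUNDS ON THE NUMBER OF QUADRATIC OR $l_p$ CONSTRAINTS NEEDED TO APPROXIMATE A NORM

Claude

*Autonomous unpublished manuscript*

Peterson and Ecker [1] singled out a class of convex programs, now called $l_p$ programs, in which a finite infimum is always attained and always equals the dual value, without any constraint qualification (see also [2], [3]). The class contains all convex quadratically constrained quadratic programs. An $l_p$ norm enters it by being raised to the power $p$. This device handles a single norm as the objective, or a norm bounded by a constant. It does not handle a sum of norms, or a constraint $\|x\|\le t$ with $t$ variable, and the duality theorem is false for such constraints. In a familiar example, the minimum of $x_2$ subject to $\|x\|_2\le x_1$ and $x_2\ge-1$ is $0$, while the dual value is $-1$.

One can still approximate a norm by the optimal value of an $l_p$ program with auxiliary variables. We ask how many constraints this takes. For the Euclidean norm in $n\ge2$ dimensions, with convex quadratic objective and constraints, the answer is as follows. *An error $\varepsilon\ge1/8$ on the unit ball needs no constraints at all. Every error $\varepsilon<1/8$ needs on the order of $n\log(1/\varepsilon)$ constraints, however many variables are used.* Linear inequalities alone achieve this order. So, although the Euclidean ball is a single quadratic constraint, quadratic constraints save at most a constant factor in describing the Euclidean norm below the error $1/8$. We prove corresponding lower bounds for all exponents. We also show, for every norm, that at high accuracy the curved constraints can be traded for proportionally many linear ones.

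The closest earlier work is that of Ben-Tal and Nemirovski [4], who proved both the upper and the lower bound of order $n\log(1/\varepsilon)$ for linear inequalities. Constructions for other $l_p$ norms are in [5]. The lower bound of [4] counts faces, whereas one curved constraint already has a continuum of faces. Bounds on the size of conic lifts (Yannakakis [6], Gouveia, Parrilo and Thomas [7], the survey [8], and Li and Shu [9] for the ball) measure something different, since here a constraint counts once whatever its size. We know of no earlier lower bound for the present problem with curved constraints.

Several tools are borrowed. Passing from multipliers to a nonnegative factorization is the idea of [6] and [7]. The Borsuk–Ulam theorem is used as in the theory of widths [10]. We also use a convexity lemma of Hanner [11] and a maximal-volume selection as in Rothvoß [12].

An *$l_p$-function* on the real space $E_m$ is a function

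$$G(z)=\sum_i p_i^{-1}|a_i(z)|^{p_i}+a_0(z),$$

where the sum is finite and possibly empty, the $a_i$ are affine, and $p_i>1$. Let $1/p_i+1/q_i=1$. For $\kappa\ge2$, we say that $G$ has *index at most $\kappa$* if $p_i\le\kappa$ and $q_i\le\kappa$ for all $i$. Convex quadratic functions have index at most $2$. Most of our lower bounds come from the inequality

$$G\Big(z-\frac{z'-z}{\kappa}\Big)\le-48\,G\Big(\frac{z+z'}{2}\Big),\tag{1}$$

which holds whenever $G$ has index at most $\kappa$, $G(z)\le0$ and $G(z')\le0$. It says that a constraint that is nearly active along a segment is nearly satisfied a little beyond the segment.

The programs that we consider depend on a parameter $x\in E_n$.

**PROGRAM A($x$).** *Find the infimum $f(x)$ of $G_0(z)$ over all $z\in E_m$ such that*

*(i) $G_k(z)\le0$ for $k=1,\dots,r$;*

*(ii) $Tz=x$.*

Here $G_0,\dots,G_r$ are fixed $l_p$-functions and $T$ is a fixed affine map. We call $r$ the *number of constraints*. The dimension $m$, the number of terms and the coefficients are unrestricted. Further linear equations cost nothing, because they can be eliminated. The program has index at most $\kappa$ if every $G_k$ does, and it is *linear* if every $G_k$ is affine. Its *error* with respect to a norm on $E_n$ is

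$$\sup_{\|x\|\le1}\big|f(x)-\|x\|\big|.$$

Approximations of sets are included. Let $C$ be an affine image of a set defined by $r$ constraints of type (i), and let $\varepsilon\le1$. If

$$\{(x,t):\|x\|+\varepsilon\le t\le2\}\subset C\subset\{(x,t):\|x\|-\varepsilon\le t\},$$

then minimizing $t$ gives a program with error at most $\varepsilon$. If instead $B\subset C\subset(1+\varepsilon)B$, where $B=\{(x,y):\|x\|+|y|\le1\}$, then minimizing $1-y$ does the same. Our bounds therefore apply to second-order cone constraints and to constraints on a sum of norms.

The first theorem concerns programs with fewer constraints than dimensions. For $1<p\le2$ and $1/p+1/q=1$, put

$$\varepsilon_p=\tfrac12\max_{0\le\theta\le1}(\theta-\theta^p)=\frac{p^{1-q}}{2q}.$$

Thus $\varepsilon_2=1/8$ and $\varepsilon_p\le1/(4q)$.

**THEOREM 1.** *Let $E_n$ carry any norm, and let $r<n$.*

(I) *A program of index at most $\kappa$ has error at least $1/(49\kappa)$.*

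(II) *A program whose exponents all lie in $[p,2]$ has error at least $\varepsilon_p$.*

(III) *With $r=0$ and all exponents equal to $p\in(1,2]$, the error $\varepsilon_p$ is attained for the $l_p$ norm, and is approached arbitrarily closely for the Euclidean norm.*

So, for exponents in $[p,2]$, no use of auxiliary variables and $n-1$ constraints improves on replacing $\|x\|_p$ by $\|x\|_p^p+\varepsilon_p$. Conclusion III also shows that conclusion I is sharp up to an absolute factor.

The second theorem gives the growth of $r$ as the error decreases. Logarithms are natural unless a base is shown.

**THEOREM 2.** *Let $n\ge2$, $1<s<\infty$, $\sigma=\max\{s,s/(s-1)\}$ and $0<\varepsilon\le1/2$. Measure errors with respect to the $l_s$ norm on $E_n$.*

(I) *If a program has index at most $\kappa$ and error at most $\varepsilon$, and if $\Lambda=1/(\sigma\kappa\varepsilon)>2^{32}$, then*

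$$r+1\ge\frac{(n-1)\log\Lambda}{5\log(17\omega)},\qquad\text{where }\ \omega=\frac{\log(1/\varepsilon)}{\log\Lambda}.$$

(II) *For each $\alpha\in(0,1)$ there is $c=c(\alpha,s)>0$ with the following property. If a program has index at most $\kappa$ and error at most $\varepsilon$, where $\varepsilon<1/(49\kappa)$ and $\kappa\le\varepsilon^{\alpha-1}$, then $r\ge c\,n\log(1/\varepsilon)$.*

(III) *If $s$ is rational, some linear program with at most $C(s)\,n\log(1/\varepsilon)$ constraints has error at most $\varepsilon$.*

Conclusion III is the theorem of [4] when $s=2$, and is a routine consequence of it otherwise. We include it to show that conclusion II has the right order. For the Euclidean norm this order persists even if the index grows like $\varepsilon^{-0.99}$, whereas by Theorem 1 an index of $1/\varepsilon$ makes constraints unnecessary. We do not determine the order throughout the intermediate range, and we give no matching upper bound for irrational $s$.

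The result announced at the outset is the case $p=2$ of the following.

**COROLLARY.** *Let $n\ge2$ and let $p\in(1,2]$ be rational. Let $r(n,\varepsilon)$ be the least number of constraints in a program with exponents in $[p,2]$ and error at most $\varepsilon$ for the $l_p$ norm. Then $r(n,\varepsilon)=0$ for $\varepsilon\ge\varepsilon_p$, and*

$$c_p\,n\log(1/\varepsilon)\le r(n,\varepsilon)\le C_p\,n\log(1/\varepsilon)\qquad\text{for }0<\varepsilon<\varepsilon_p,$$

*where the positive constants depend only on $p$.*

The third theorem compares curved and linear constraints for an arbitrary norm.

**THEOREM 3.** *Let $E_n$ carry any norm. If a program with $r$ constraints and index at most $\kappa$ has error less than $\varepsilon$, then some linear program with at most $5(r+1)$ constraints has error at most $C(\kappa)(r+1)\varepsilon^{1/\kappa}$.*

In particular, suppose that a family of norms can be approximated by programs of bounded index with a number of constraints polynomial in $n$ and $\log(1/\varepsilon)$. Then linear programs can do the same. Because of the factor $r+1$ in the error, Theorem 3 does not replace Theorem 2, which also applies when $\varepsilon$ is fixed and $n$ is large.

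We turn to the proofs. Throughout, $\gamma=1/\kappa$ and $\kappa'=\kappa/(\kappa-1)$. Inequality (1) is part (a) of the first lemma, applied on a line.

**LEMMA 1.** *Let $g$ be an $l_p$-function of one variable with index at most $\kappa$.*

(a) *If $g(0)\le0$ and $g(1)\le0$, then $g(-\gamma)\le-48g(1/2)$.*

(b) *Put $D(\tau)=g(\tau)-g(0)-\tau g'(0)$ and $K=2\kappa^2 3^\kappa$. Then $D(\tau)\le K|\tau|^{\kappa'}D(1)$ for $|\tau|\le1$.*

PROOF. Define

$$I=g(-\gamma)-(1+\gamma)g(0)+\gamma g(1),\qquad J=\tfrac12g(0)+\tfrac12g(1)-g(\tfrac12).$$

We show that $I\le48J$. This gives (a), since it can be written as

$$g(-\gamma)\le(25+\gamma)g(0)+(24-\gamma)g(1)-48g(\tfrac12).$$

The quantities $I$, $J$ and $D(\tau)$ are linear in $g$ and vanish on affine functions. Both for $I\le48J$ and for (b), it therefore suffices to treat one term, normalized so that $g''(\tau)=\rho(\tau)=|\tau-b|^{p-2}$, where $\kappa'\le p\le\kappa$. Integration by parts gives

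$$I=\int_{-\gamma}^0(\tau+\gamma)\rho\,d\tau+\gamma\int_0^1(1-\tau)\rho\,d\tau,\qquad J=\frac12\int_0^1\min(\tau,1-\tau)\rho\,d\tau,$$

and $D(1)=\int_0^1(1-\tau)\rho\,d\tau\ge2J$.

Suppose $p\le2$, and put $W=(1+|b|)^{p-2}$. Then $\rho\ge W$ on $[-1,1]$, so $J\ge W/8$. For an interval $Q\subset[-1,1]$ of length $\ell$ we have

$$\int_Q\rho\le6\kappa(\ell/2)^{p-1}W.$$

Indeed, if $|b|\ge2$, then $\rho\le3W$ on $Q$. If $|b|\le2$, then $W\ge1/3$, the integral is at most $2(\ell/2)^{p-1}/(p-1)$, and $1/(p-1)\le\kappa$. It follows that

$$I\le\gamma\int_{-1}^1\rho\le6W\le48J,\qquad D(\tau)\le6\kappa|\tau|^pW\le24\kappa|\tau|^{\kappa'}D(1).$$

Since $24\kappa\le K$, this case is complete.

Suppose $p>2$, and put $d=\max(|b|,|1-b|)\ge1/2$ and $W=d^{p-2}$. Then $\rho\le W$ on $[0,1]$, $\rho\le(1+2\gamma)^{p-2}W\le e^2W$ on $[-\gamma,0]$, and $\rho\le3^\kappa W$ on $[-1,1]$. At distance $\tau\le1/2$ from an endpoint of $[0,1]$ farthest from $b$, we have $\rho\ge(1-2\tau)^{p-2}W$. Hence

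$$J\ge\frac W2\int_0^{1/2}\tau(1-2\tau)^{p-2}d\tau=\frac{W}{8p(p-1)}\ge\frac{\gamma^2W}8.$$

On $[\gamma,1]$ we have $\gamma(1-\tau)\le\min(\tau,1-\tau)$. Splitting $I$ at $0$ and $\gamma$ gives

$$I\le\tfrac12e^2\gamma^2W+\gamma^2W+2J\le(4e^2+10)J\le48J.$$

Finally, $D(\tau)\le\frac12 3^\kappa W\tau^2\le K|\tau|^{\kappa'}D(1)$. ∎

The following notation is used in all the remaining proofs. Adjoin a variable $t$, write $w=(z,t)$, and put

$$H_0(w)=G_0(z)-t,\qquad H_k(w)=G_k(z)\quad(1\le k\le r).$$

Call $(x,t)=(Tz,t)$ the *image* of $w$, and call $w$ *admissible* if $H_k(w)\le0$ for $0\le k\le r$. Admissible points form a convex set. Suppose that the error is less than $\varepsilon$. Then there is an admissible point $w_0$ with image $(0,\varepsilon)$, and for each unit vector $v$ there is an admissible point $w_v$ with image $(v,1+\varepsilon)$. Moreover,

$$t>\|x\|-\varepsilon\quad\text{for every admissible point with }\|x\|\le1.\tag{2}$$

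PROOF OF THEOREM 1. For I and II we may assume that the error is finite. Let $\varepsilon$ exceed the error, and let $\eta>0$. Cover the unit sphere by finitely many open balls of radius $\eta$ with centers on the sphere. Combine the points $w_v$ belonging to the centers by a subordinate partition of unity. This gives a continuous map $v\mapsto w(v)$ from the sphere to the admissible points. The image of $w(v)$ is $(x(v),1+\varepsilon)$, where $\|x(v)\|\le1$ and $\|x(v)-v\|\le\eta$.

If $\varphi_0,\dots,\varphi_r$ are continuous real functions on the sphere, there is a $v$ such that

$$\varphi_k(v)\le\varphi_k(-v)\qquad(0\le k\le r).\tag{3}$$

Indeed, since $r\le n-1$, the Borsuk–Ulam theorem gives a $v$ with equality for $1\le k\le r$. Replacing $v$ by $-v$ if necessary takes care of $k=0$.

To prove I, take $\varphi_k(v)=H_k\big((w_0+w(v))/2\big)$, choose $v$ as in (3), and let

$$w^*=\frac{48}{49}\cdot\frac{w_0+w(v)}2+\frac1{49}\big(w_0-\gamma(w(-v)-w_0)\big).$$

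By convexity and (1),

$$H_k(w^*)\le\tfrac{48}{49}\big(\varphi_k(v)-\varphi_k(-v)\big)\le0.$$

The image of $w^*$ has $t=\varepsilon+(24-\gamma)/49$ and $x=(24x(v)-\gamma x(-v))/49$. This $x$ lies in the unit ball, within $\eta$ of $(24+\gamma)v/49$. Thus (2) gives $2\varepsilon>2\gamma/49-\eta$. Let $\eta$ tend to $0$, and let $\varepsilon$ decrease to the error.

To prove II, we use Hanner's observation [11] that, for $1<\pi\le2$, the function

$$\zeta(U,V)=(U^{1/\pi}+V^{1/\pi})^\pi+|U^{1/\pi}-V^{1/\pi}|^\pi\qquad(U,V\ge0)$$

is convex and nondecreasing in each variable. To verify it, put $y=(V/U)^{1/\pi}$. Then

$$\partial\zeta/\partial U=(1+y)^{\pi-1}+\operatorname{sgn}(1-y)|1-y|^{\pi-1}.$$

This is positive and continuous, and for $y\ne1$ its derivative in $y$ is $(\pi-1)\big((1+y)^{\pi-2}-|1-y|^{\pi-2}\big)\le0$. So $\zeta(\cdot,1)$ is increasing and convex. The claim follows because $\zeta$ is symmetric and homogeneous of degree one.

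Fix $\theta\in(0,1)$ and put $\beta=\theta^p$. Let $p\le\pi\le2$, let $\mu_0,\mu_1,\delta$ be real, and put $\mu=(1-\beta)\mu_0+\beta\mu_1$. We have $|\mu|^\pi\le(1-\beta)|\mu_0|^\pi+\beta|\mu_1|^\pi$ and $|\theta\delta|^\pi\le\beta|\delta|^\pi$. The properties of $\zeta$ now give

$$|\mu+\theta\delta|^\pi+|\mu-\theta\delta|^\pi\le2(1-\beta)|\mu_0|^\pi+\beta\big(|\mu_1+\delta|^\pi+|\mu_1-\delta|^\pi\big).\tag{4}$$

Define

$$\tilde w(v)=(1-\beta)w_0+\beta\,\frac{w(v)+w(-v)}2+\theta\,\frac{w(v)-w(-v)}2,$$

and take $\varphi_k(v)=H_k(\tilde w(v))$. Apply (4) to each power term of $H_k$. The affine part satisfies the same relation with equality. Hence

$$\varphi_k(v)+\varphi_k(-v)\le2(1-\beta)H_k(w_0)+\beta\big(H_k(w(v))+H_k(w(-v))\big)\le0.$$

For $v$ as in (3), the point $\tilde w(v)$ is therefore admissible. Its image has $t=\varepsilon+\theta^p$ and

$$x=\tfrac12(\theta+\beta)x(v)-\tfrac12(\theta-\beta)x(-v).$$

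This $x$ lies in the unit ball, within $\eta$ of $\theta v$. By (2), $2\varepsilon>\theta-\theta^p-\eta$. Passing to the limit as before and maximizing over $\theta$ proves II.

For III, the function $\|x\|^p+\varepsilon_p$ has error exactly $\varepsilon_p$. For the $l_p$ norm it is an $l_p$-function. For the Euclidean norm, $\|x\|^p$ is a positive multiple of the integral of $|\langle u,x\rangle|^p$ over the unit sphere. The Riemann sums of this integral are $l_p$-functions and converge uniformly on the unit ball. ∎

The upper limit $2$ in conclusion II cannot be dropped. Let $Y$ have independent coordinates taking the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. The expectation

$$\mathbb E\,(\xi+\langle Y,x\rangle)^4=\xi^4+6\xi^2\|x\|_2^2+3\|x\|_2^4$$

is an $l_p$-function of $(\xi,x)$ with all exponents equal to $4$. Put

$$\Phi(y)=\min_\xi\,(\xi^4+6\xi^2y+3y^2-4\xi+3).$$

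Implicit differentiation gives $\Phi(0)=0$, $\Phi'(0)=6$ and $\Phi''(0)=-6$. For small $\delta>0$, the function $f(x)=\Phi(\delta\|x\|_2^2)/\Phi(\delta)$ is the value of a program with $r=0$. Strict concavity of $\Phi$ near $0$ and convexity of $f$ give $\|x\|_2^2<f(x)\le\|x\|_2$ for $0<\|x\|_2<1$. After a suitable constant is added, the error is less than $1/8$ in every dimension.

The proofs of Theorems 2 and 3 use multipliers. Write

$$w_v(\tau)=w_0+\tau(w_v-w_0),\qquad S(u,v)=1-\langle u,v\rangle.$$

**LEMMA 2.** *Suppose that the error is less than $\varepsilon$. Let $V$ be a nonempty finite set of unit vectors, and let $u$ have dual norm at most $1$. There is a vector $\lambda(u)\ge0$ in $E_{r+1}$ such that*

$$2\varepsilon+\tau S(u,v)+\sum_{k=0}^r\lambda_k(u)H_k(w_v(\tau))\ge0\qquad(v\in V,\ |\tau|\le1).\tag{5}$$

PROOF. The point $w_v(\tau)$ has image $(\tau v,\varepsilon+\tau)$. Let $Z$ be the convex hull of the points $w_v(\pm1)$, $v\in V$. It is compact, and $\|x\|\le1$ on $Z$. By (2), the affine function $c(w)=t-\langle u,x\rangle+\varepsilon$ is positive at every admissible point of $Z$.

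Consider the set of vectors that dominate $(c(w),H_0(w),\dots,H_r(w))$ coordinatewise for some $w\in Z$. This set is closed and convex, and it omits the origin. Strict separation gives numbers $\mu,\mu_0,\dots,\mu_r\ge0$ with $\mu c+\sum\mu_kH_k>0$ on $Z$. Evaluation at $w_0$ shows that $\mu>0$. Divide by $\mu$, and note that $c(w_v(\tau))=2\varepsilon+\tau S(u,v)$. ∎

The next lemma takes the place of a count of faces.

**LEMMA 3.** *Let $M>1$ and $B\ge1$. Let $\lambda^1,\dots,\lambda^N$ and $d^1,\dots,d^N$ be nonnegative vectors in $E_R$ such that*

$$\langle\lambda^i,d^i\rangle\le1,\qquad M+2<\langle\lambda^i,d^j\rangle\le B\quad(i\ne j).$$

*Then $N\le2\big[e\big(2+\log_M(1+B)\big)\big]^R$.*

PROOF. If $d_k^j=0$ for all $j$, set every $\lambda_k^i$ equal to $0$. In each other coordinate $k$, rescale the two families inversely so that the mean of $d^j_k$ over $j$ is $1/R$. The inner products are unchanged. Averaging them over $j$ gives

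$$R^{-1}\sum_k\lambda_k^i\le B\quad\text{for each }i.$$

The mean of $\sum_kd^j_k$ is at most $1$, so at least $N/2$ indices $j$ satisfy $\sum_kd_k^j\le2$. Call these indices good.

Label $i$ with the vector $(h_1,\dots,h_R)$, where $h_k$ is the least nonnegative integer such that $\lambda_k^i\le M^{h_k}$. If $i$ and $j$ have the same label, then $\lambda_k^i\le1+M\lambda^j_k$ for all $k$. If also $j$ is good, then $\langle\lambda^i,d^j\rangle\le2+M$, which forces $i=j$. So good indices have distinct labels.

Since $h_k\le1+\log_M(1+\lambda^i_k)$, concavity of the logarithm gives $\sum_kh_k\le RL$, where $L=1+\log_M(1+B)$. The number of possible labels is therefore at most

$$\binom{\lfloor RL\rfloor+R}{R}\le\big(e(L+1)\big)^R.\qquad∎$$

PROOF OF THEOREM 2. We begin with I. The bound is continuous in $\varepsilon$, so we may assume that the error is less than $\varepsilon$. Put $M=\Lambda^{1/4}>256$.

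A maximal $(1/M)$-separated subset of the Euclidean unit ball of $E_{n-1}$ has $N\ge M^{n-1}$ points, by comparison of volumes. Lifting it to a hemisphere gives Euclidean unit vectors $a^1,\dots,a^N$ in $E_n$ at mutual distances at least $1/M$. With $s'=s/(s-1)$, define coordinatewise

$$u^i=\operatorname{sgn}(a^i)|a^i|^{2/s'},\qquad v^i=\operatorname{sgn}(a^i)|a^i|^{2/s}.$$

Then $\|u^i\|_{s'}=\|v^i\|_s=1$ and $S(u^i,v^i)=0$. For real $a$ and $b$,

$$\frac{a^2}{s'}+\frac{b^2}s-\operatorname{sgn}(ab)|a|^{2/s'}|b|^{2/s}\ge\frac{(a-b)^2}{2\sigma}.\tag{6}$$

If $ab<0$, the left side is at least $(a^2+b^2)/\sigma$, which suffices. If $ab\ge0$, use the refined Young inequality [13] with $\theta=1/\sigma\le1/2$, interchanging $a$ and $b$ if necessary:

$$\theta a^2+(1-\theta)b^2-\theta(a-b)^2=2\theta ab+(1-2\theta)b^2\ge|a|^{2\theta}|b|^{2-2\theta}.$$

Summing (6) over coordinates gives

$$\frac1{2\sigma M^2}\le S(u^i,v^j)\le2\qquad(i\ne j).$$

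Apply Lemma 2 with $V=\{v^1,\dots,v^N\}$, and put

$$\lambda^i=\frac{\lambda(u^i)}{2\varepsilon},\qquad d_k^j=-H_k(w_{v^j}(1/2))\ge0.$$

By (1), $H_k(w_{v^j}(-\gamma))\le48d_k^j$. Taking $\tau=-\gamma$ and $\tau=1/2$ in (5) therefore yields

$$\frac1{48}\Big(\frac{S(u^i,v^j)}{2\kappa\varepsilon}-1\Big)\le\langle\lambda^i,d^j\rangle\le1+\frac{S(u^i,v^j)}{4\varepsilon}.$$

For $i=j$ the right side is $1$. For $i\ne j$ the right side is at most $B=1+1/(2\varepsilon)$, and the left side is at least $(M^2/4-1)/48>M+2$. So Lemma 3 applies with $R=r+1$.

Since $1+B\le1/\varepsilon$ and $\omega\ge1$, we have

$$e\big(2+\log_M(1+B)\big)\le e(2+4\omega)\le17\omega.$$

Consequently

$$(r+1)\log(17\omega)\ge(n-1)\log M-\log2\ge\tfrac78(n-1)\log M\ge\tfrac15(n-1)\log\Lambda.$$

For II, Theorem 1(I) gives $r\ge n$. This suffices when $\varepsilon^{-\alpha/2}\le2^{32}\sigma$, because $\log(1/\varepsilon)$ is then bounded in terms of $\alpha$ and $s$. In the remaining case,

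$$\Lambda\ge\varepsilon^{-\alpha}/\sigma\ge\varepsilon^{-\alpha/2}>2^{32}.$$

Thus $\omega\le2/\alpha$, and I gives

$$2r\ge r+1\ge\frac{\alpha\,n\log(1/\varepsilon)}{20\log(34/\alpha)}.$$

For III we use the following result of [4]. For $0<\delta\le1$ there is a homogeneous system of $O(\log(2/\delta))$ linear inequalities in $(y,t)\in E_2\times E_1$ and auxiliary variables that is solvable if $\|y\|_2\le t$, and only if $\|y\|_2\le(1+\delta)t$.

Write $s=a/b$ with integers $a>b\ge1$, and first let $n=2$. For $i=1,2$, introduce variables $y_{i0},\dots,y_{ia}$ subject to

$$y_{i0}=t,\qquad0\le y_{ij}\le t,\qquad|x_i|\le y_{ib},\qquad y_{1a}+y_{2a}\le t.$$

For $0<j<a$, impose also the linear system just quoted in place of the inequality

$$\|(2y_{ij},\,y_{i,j-1}-y_{i,j+1})\|_2\le y_{i,j-1}+y_{i,j+1}.$$

If $\|x\|_s\le t$ and $t>0$, the choice $y_{ij}=t(|x_i|/t)^{j/b}$ is feasible. If $t=0$, the system is solvable exactly when $x=0$.

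Conversely, take a solution with $t=1$ and put $\xi=\sqrt{3\delta}$. Then $y_{ij}^2\le y_{i,j-1}y_{i,j+1}+\xi^2$. Put $\hat y_{ij}=y_{ij}+\xi2^{j^2}$. Cauchy's inequality gives

$$(\hat y_{i,j-1}\hat y_{i,j+1})^{1/2}\ge(y_{i,j-1}y_{i,j+1})^{1/2}+2\xi2^{j^2}\ge\hat y_{ij}.$$

So $\hat y_{ij}$ is log-convex in $j$, and $|x_i|^s\le\hat y_{ib}^{\,s}\le\hat y_{i0}^{\,s-1}\hat y_{ia}$. Adding over $i$ shows that $\|x\|_s\le1+\xi2^{a^2+1}$. Hence, for $0<\eta\le1/2$, a system of $O_s(\log(1/\eta))$ linear inequalities describes $\|x\|_s\le t$ in the plane to within a factor $1+\eta$.

For general $n$, use the binary tree of [4]. Pad $x$ with zeros to a length that is a power of two, and place its coordinates at the leaves. Bound the $l_s$ norm of each pair of siblings by a variable at their parent, using accuracy $\eta_j=\varepsilon2^{-j-1}$ at height $j$. Minimize the variable at the root. Since $\prod(1+\eta_j)\le1+\varepsilon$, the value lies between $\|x\|_s/(1+\varepsilon)$ and $\|x\|_s$. The number of inequalities is

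$$O_s\Big(\sum_{j\ge1}n2^{-j}\log(2^{j+1}/\varepsilon)\Big)=O_s\big(n\log(1/\varepsilon)\big).\qquad∎$$

PROOF OF THE COROLLARY. The upper bounds are Theorem 1(III) and Theorem 2(III). The programs in question have index at most $q$. For $\varepsilon<1/(49q^2)$, the lower bound is Theorem 2(II) with $\alpha=1/2$. For $1/(49q^2)\le\varepsilon<\varepsilon_p$, it follows from $r\ge n$, which is Theorem 1(II). ∎

PROOF OF THEOREM 3. Let $K$ be as in Lemma 1. If $K\varepsilon^{1/\kappa}>1/2$, the zero function has error $1\le2K\varepsilon^{1/\kappa}$ and there is nothing more to prove. Assume $K\varepsilon^{1/\kappa}\le1/2$. Then $\varepsilon\le(2K)^{-2}<1/(49\kappa)$, so $n\le r$ by Theorem 1(I).

Choose a finite set $V$ of unit vectors whose convex hull contains the ball of radius $1-\varepsilon$. Choose a finite set $U$ of dual unit vectors such that $\max_{u\in U}\langle u,x\rangle\ge(1-\varepsilon)\|x\|$ for all $x$. Take the multipliers $\lambda(u)$ of Lemma 2.

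Fix $u\in U$ and $v\in V$, and let $g(\tau)$ be the left side of (5). This is an $l_p$-function of index at most $\kappa$. It is nonnegative on $[-1,1]$, with $g(0)\le2\varepsilon$ and $g(1)\le3$. Choose $\tau$ with $|\tau|=\varepsilon^{1/\kappa'}$ and $\tau g'(0)\le0$. Lemma 1(b) gives

$$0\le g(\tau)\le2\varepsilon-\varepsilon^{1/\kappa'}|g'(0)|+K\varepsilon\big(3+|g'(0)|\big).$$

Hence $|g'(0)|\le(4+6K)\varepsilon^{1/\kappa}$.

Let $h_k(\tau)=H_k(w_v(\tau))$ and $y_k(v)=-h_k(0)-h_k'(0)$. By convexity, $y_k(v)\ge-h_k(1)\ge0$. Also

$$g(0)+g'(0)=2\varepsilon+S(u,v)-\langle\lambda(u),y(v)\rangle.$$

With $\eta=6(1+K)\varepsilon^{1/\kappa}$, we conclude that

$$\big|S(u,v)-\langle\lambda(u),y(v)\rangle\big|\le\eta\qquad(u\in U,\ v\in V).\tag{7}$$

The linear forms

$$F_u(x,t,y)=t-\langle u,x\rangle-\langle\lambda(u),y\rangle\qquad(u\in U)$$

span a space of dimension $d\le n+r+2\le2(r+1)$. Among them choose a basis $\{F_u:u\in U'\}$ whose determinant has the largest absolute value. By Cramer's rule, every $F_u$ is a combination of this basis with coefficients in $[-1,1]$. Let $\tilde f(x)$ be the infimum of $t$ subject to

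$$y\ge0,\qquad-\eta t\le F_u(x,t,y)\le\eta t\quad(u\in U').$$

This linear program has $r+1+2d\le5(r+1)$ constraints.

Its feasible set is a convex cone, which by (7) contains $(v,1,y(v))$ for every $v\in V$. Therefore $\tilde f(x)\le\|x\|/(1-\varepsilon)$. Conversely, at any feasible point $t\ge0$, and

$$t-\langle u,x\rangle\ge F_u(x,t,y)\ge-d\eta t\qquad(u\in U).$$

Therefore $\tilde f(x)\ge(1-\varepsilon)\|x\|/(1+d\eta)$. The error of $\tilde f$ is at most $2\varepsilon+d\eta\le(14+12K)(r+1)\varepsilon^{1/\kappa}$. ∎

The proofs of Theorem 1(I) and Theorem 2(I), (II) use nothing about the functions $H_k$ except convexity and (1). These conclusions therefore also hold, with $\kappa=d^2$, for programs whose objective and constraints are convex polynomials of degree at most $d$, where $d\ge2$. To see this, let $g$ be such a polynomial on a line, with $g(0)\le0$ and $g(1)\le0$. Convexity gives $|g|\le-2g(1/2)$ on $[0,1]$. The extremal property of the Chebyshev polynomial $T_d$ then gives

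$$g(-d^{-2})\le-2\,T_d(1+2d^{-2})\,g(\tfrac12)\le-2\cosh(2)\,g(\tfrac12),$$

which implies (1).

No such lower bound holds in posynomial geometric programming. For a large enough finite set $U$ of dual unit vectors and large enough $\beta$, the single function $\beta^{-1}\log\sum_{u\in U}e^{\beta\langle u,x\rangle}$ approximates a given norm to any prescribed accuracy on the unit ball.
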